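# Learning Deep Ferromagnetic Boltzmann Machines via Disagreement Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

When some variables of a sparse graphical model are hidden, the others can interact at every order and every range. Bresler, Koehler and Moitra showed that ferromagnetic Ising models can still be learned if the hidden nodes form small connected pieces, and they asked about deeper networks.

We give an algorithm that assumes nothing about the hidden nodes. Consider a ferromagnetic Ising model on any bounded degree graph, with external field bounded below by a positive constant. The law of any $n$ observed spins can be learned to total variation distance $\epsilon$ in time $\exp(\mathrm{polylog}(n/\epsilon))$. This bound is independent of the temperature and of the number of hidden nodes. The same holds for fields of arbitrary signs when the zero-field susceptibility is bounded.

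The main ingredient is a new correlation inequality: making two samples share the value of some observed spins can only shrink their disagreement cluster. We use it to show that the conditional mean of a spin, given any set of other spins, is approximated to error $\delta$ by a polynomial of degree $\mathrm{polylog}(1/\delta)$.

## 1 Introduction

### 1.1 Background

A graphical model specifies a distribution on many variables through a few local interactions. The basic example is the Ising model on a graph $G=(V,E)$:

$$\Pr[X=x]=\frac1Z\exp\Big(\sum_{uv\in E}J_{uv}x_ux_v+\sum_{v\in V}h_vx_v\Big),\qquad x\in\{\pm1\}^V. \tag{1}$$

It is *ferromagnetic* if every $J_{uv}$ is positive. When all spins are observed, efficient learning algorithms are known for trees [CL68] and for all bounded degree graphs [Bre15, VMLC16, KM17].

Latent variables change the problem. Summing out a connected set of hidden nodes creates an interaction among all of its observed neighbors. With couplings of both signs, the resulting distributions are hard to learn if one-way functions exist [MMS21]. The known positive results avoid this in three ways.

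- **Trees.** Latent trees can be learned in total variation [CDDK22]. Locally treelike models can be recovered under correlation decay [AV13].
- **High temperature.** Moitra, Mossel and Sandon [MMS21] allow an arbitrary hidden set when the degree $d$ satisfies $d\max|J_{uv}|<1/2$. Their guarantee is earthmover distance $\epsilon n$, and they raise the question of total variation.
- **Shallow networks.** Bresler, Koehler and Moitra [BKM19] learn bounded degree ferromagnetic Restricted Boltzmann Machines (RBMs). Goel [Goe20] allows fields of both signs, and [BB20, GKK20] treat other families of RBMs. The method of [BKM19] extends to general ferromagnets whose induced Markov blankets have bounded size and diameter.

The last condition already fails with two hidden layers, where one hidden component may touch every observed node. The observed law can then be a Markov random field of order $n$ on the complete graph. This leaves the following question.

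*Does ferromagneticity make latent variable models learnable when the hidden nodes are arbitrary?*

### 1.2 Our Results

We consider ferromagnetic models of maximum degree $d$ that satisfy one of two conditions.

**(A) Positive field.** We have $h_v\ge h>0$ for all $v$. The couplings are arbitrary.

**(B) Bounded susceptibility.** We have $\sum_v\mathbb E_0[X_uX_v]\le\chi$ for all $u$, where $\mathbb E_0$ uses the same couplings and no field. The actual fields are arbitrary.

Constants depend only on $d$ and on $h$ or $\chi$. The learner sees $n$ of the spins. It knows neither the graph nor the number of hidden nodes.

**Theorem 1.1 (Informal).** *Under (A) or (B), the law of the observed spins can be learned to total variation distance $\epsilon$ in time $\exp(\mathrm{polylog}(n/\epsilon))$. The output can be sampled and evaluated in the same time.*

Theorem 6.3 is the precise statement. It covers bounded degree deep Boltzmann machines of any depth, and graphs that have both exponential growth and many short cycles. Under (A) it needs neither an upper nor a lower bound on the couplings. For the nearest-neighbor model on subsets of $\mathbb Z^k$ with a uniform field, (B) holds for all $\beta<\beta_c$ [ABF87]. There the two conditions cover the whole phase diagram except the half-line $h=0$, $\beta\ge\beta_c$.

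The algorithm predicts each spin from the preceding ones by polynomial regression. It works because of the following structural result, stated precisely as Theorem 5.1.

**Theorem 1.2 (Informal).** *Under (A) or (B), for every node $o$ and set $S$, the function $\mathbb E[X_o\mid X_S]$ is within $\delta$ in mean of a polynomial in $X_S$ of degree $\mathrm{polylog}(1/\delta)$.*

Decay of correlations with distance does not give this directly, since a ball of radius $\log(1/\delta)$ can contain $\mathrm{poly}(1/\delta)$ nodes. The Griffiths–Hurst–Sherman (GHS) inequality and the Lee–Yang theorem, which drive [BKM19], do not apply to the conditional law. A typical observation contains spins of both signs, so it creates fields of both signs.

Our substitute is an inequality that holds for all fields. The *disagreement cluster* of two configurations at $o$ is the connected region around $o$ where they differ.

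**Theorem 1.3 (Informal).** *In any ferromagnetic Ising model, draw a sample, and then draw a second sample conditioned to agree with the first on a set $W$. Their disagreement cluster at $o$ is stochastically smaller than that of two independent samples.*

Theorem 3.2 is the precise statement. Under (A) or (B), the cluster of two independent samples has an exponential tail (Section 4). To prove Theorem 1.2, we predict from a small window of observations. We express the error through clusters that escape the window, place new windows along those clusters, and repeat. Theorem 1.3 lets us merge a long chain of escapes into one large cluster of two independent samples, which is very unlikely.

### 1.3 Further Discussion

Disagreement clusters and cluster swapping are due to van den Berg [vdB93] and Sheffield [She05]. Extended versions, and their monotonicity, are used for the random field Ising model in [AHP20, DHX23], and for planar posterior measures in [Pla26]. The edge variables of Section 2 are familiar from reductions between ferromagnets and counting downsets [GJ07]. The fact that observation decreases a single covariance on average is a standard consequence of the FKG inequality. Theorem 1.3 controls the whole law of the cluster, and we have not seen it before.

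Section 4 uses the principle that a few adaptive queries cannot shift a sum by much, in the spirit of [OS07]. Learning by low-degree approximation goes back to [LMN93]. It was recently developed for functions of fully observed high-temperature models [CGMV26, FYYZ26].

Our result has three limitations. The running time is quasi-polynomial. The output is an autoregressive model rather than an Ising model. Finally, zero field at low temperature is not covered, although [BKM19] covers it for RBMs. Removing any of these would be interesting.

## 2 Preliminaries

Throughout, (1) is ferromagnetic, with finite parameters and maximum degree at most $d$, where $d\ge2$. We write $\nu[F]$ for the mean of $F$ under $\nu$.

**Definition 2.1.** For probability measures on a cube $\{0,1\}^\Lambda$, write $\nu\succeq\nu'$ if

$$\nu(\omega\vee\omega')\,\nu'(\omega\wedge\omega')\ge\nu(\omega)\,\nu'(\omega')\quad\text{for all }\omega,\omega'. \tag{2}$$

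Call $\nu$ an *FKG measure* if $\nu\succeq\nu$.

If $\nu\succeq\nu'$ and $\eta\ge\eta'$ are patterns of positive probability on the same coordinates, then $\nu(\cdot\mid\eta)\succeq\nu'(\cdot\mid\eta')$. We use four known facts.

1. **Holley and FKG.** If $\nu\succeq\nu'$, then $\nu[F]\ge\nu'[F]$ for increasing $F$. Increasing functions are nonnegatively correlated under an FKG measure. Both follow from the four functions theorem [AD78], so full support is not needed.
2. **Griffiths and GHS** [Gri67, GHS70]. When all fields are nonnegative, $\mathbb E[X_v]\ge0$, and all second partial derivatives of $\mathbb E[X_v]$ in the fields are nonpositive.
3. **Ding–Song–Sun** [DSS23, Theorem 1.1]. For any fields, and after conditioning on any other spins,
$$\mathbb E[X_v\mid X_u=1]-\mathbb E[X_v\mid X_u=-1]\le2\,\mathbb E_0[X_uX_v].$$
4. **Edwards–Sokal** [ES88]. Given $X$, keep each edge with equal endpoint spins independently with probability $1-e^{-2J_e}$. Given the kept edges, a component $K$ has spin $-1$ with probability $1/(1+e^{2\sum_{v\in K}h_v})$. Given only the component $K$ of a fixed vertex and its spin, the other spins follow (1) on $G\setminus K$.

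**Edge variables.** Let $\Lambda=V\cup E$, and call its elements *sites*. Let $H$ be the graph that joins each edge of $G$ to its two endpoints. It has maximum degree at most $d$. Connectivity and distance between sites refer to $H$, and $N_r(A)$ is the set of sites within distance $r$ of $A$.

Put $\sigma_v=(1+X_v)/2$ and $\sigma_{uv}=\sigma_u\sigma_v\xi_{uv}$, where the $\xi_e$ are independent Bernoulli$(1-e^{-4J_e})$ coins. The law $\mu$ of $\sigma$ is supported on the lattice

$$\Omega=\{\sigma\in\{0,1\}^\Lambda:\ \sigma_e\le\sigma_u\text{ whenever }u\in e\}.$$

Expanding $X_uX_v=4\sigma_u\sigma_v-2\sigma_u-2\sigma_v+1$ shows that $\mu(\sigma)\propto\prod_p\lambda_p^{\sigma_p}$ on $\Omega$. Here $\lambda_e=e^{4J_e}-1$ and $\lambda_v=e^{2h_v-2\sum_uJ_{uv}}$. In particular, $\mu$ is an FKG measure.

**Definition 2.2.** A *cluster* of $(\sigma,\tau)\in\Omega^2$ is a component of $\{p:\sigma_p\ne\tau_p\}$. For $R\subseteq\Lambda$, let $\mathcal C_R(\sigma,\tau)$ be the union of the components of $\{p:\sigma_p>\tau_p\}$ that meet $R$. We write $\mathcal C_o$ for $\mathcal C_{\{o\}}$.

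The constraints force $\sigma-\tau$ to have constant sign on each cluster. To *swap* a cluster is to exchange $\sigma$ and $\tau$ on it. Both configurations stay in $\Omega$, because they agree on the outer boundary of the cluster. A swap preserves $\mu(\sigma)\mu(\tau)$ and the set of clusters.

## 3 Observation Shrinks Disagreement Clusters

### 3.1 The Inequality

In Sections 3.1 and 3.2, $H$ may be any finite graph with a direction on each edge. Then $\Omega$ is defined by the constraints $\sigma_p\le\sigma_{p'}$ for $p\to p'$.

**Definition 3.1.** A function $\varphi$ on $\Omega^2$ is *anchored at $R$* if $\varphi=\psi(\mathcal C_R)$, where $\psi\ge0$ is an increasing set function that vanishes on sets not containing $R$.

Anchored functions increase in $\sigma$ and decrease in $\tau$. A product of functions anchored at $R$ and at $R'$ is anchored at $R\cup R'$.

**Theorem 3.2.** *Let $\nu$ be an FKG measure on $\Omega$, and let $W\subseteq\Lambda$. Draw $\sigma\sim\nu$ and then $\tau\sim\nu(\cdot\mid\sigma_W)$. If $\varphi$ is anchored, $g\ge0$ is increasing and $g'\ge0$ is decreasing, then*

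$$\mathbb E\big[\varphi(\sigma,\tau)g(\sigma)g'(\tau)\big]\le(\nu\otimes\nu)\big[\varphi(\sigma,\tau)g(\sigma)g'(\tau)\big].$$

Fix $R$, $g$, $g'$, a site $j$ and a real number $c$. A *state* is a pair $s=(\nu,\nu')$ of FKG measures on $\Omega$ such that $\nu\succeq\nu'$, $\nu(\sigma_R\equiv1)=1$ and $\nu'(\tau_R\equiv0)=1$. For $\varphi$ anchored at $R$, put

$$a=\nu[\sigma_j]-c,\qquad b=\nu'[\tau_j]-c,$$

$$\Gamma_\varphi(s)=(\nu\otimes\nu')\big[\varphi(\sigma,\tau)\,g(\sigma)g'(\tau)\,(\sigma_j-c)(\tau_j-c)\big].$$

Every state has $a\ge b$.

**Proposition 3.3.** *If $a\ge0\ge b$, then $\Gamma_\varphi(s)\le0$.*

*Proof of Theorem 3.2.* Conditioning preserves the FKG property, so we may add the sites of $W$ one at a time. Thus assume $W=\{j\}$. Let $c=\nu[\sigma_j]$, and assume $0<c<1$, since otherwise the two sides are equal. The density of $(\sigma,\tau)$ with respect to $\nu\otimes\nu$ is

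$$1+\frac{(\sigma_j-c)(\tau_j-c)}{c(1-c)}.$$

The function $\varphi$ vanishes unless $\sigma_R\equiv1$ and $\tau_R\equiv0$, so we may assume that both events have positive probability. The left side minus the right side is then a positive multiple of $\Gamma_\varphi$ at the state $\big(\nu(\cdot\mid\sigma_R\equiv1),\ \nu(\cdot\mid\sigma_R\equiv0)\big)$. By FKG, this state has $a\ge0\ge b$. ∎

### 3.2 An Optimal Exploration

We prove Proposition 3.3 by revealing the cluster one bit at a time. The quantity $\Gamma_\varphi$ does not depend on the order of the reveals. We choose the order that maximizes an auxiliary payoff, because the optimal payoff is monotone in $\nu'$.

Call a bit $\sigma_p$ or $\tau_p$ *free* in a state if it is not almost surely constant. There are two kinds of moves.

- A *top move* reveals a free bit $\sigma_p$ at a site where $\tau_p=0$ almost surely.
- A *bottom move* reveals a free bit $\tau_p$ at a site where $\sigma_p=1$ almost surely.

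Conditioning on such a bit, or reweighting by a nonnegative function of it, gives another state. Indeed, single-site reweighting preserves the FKG property. For a top move, $(\omega\vee\omega')_p=\omega_p$ whenever $\nu'(\omega')>0$, so both sides of (2) acquire the same factor. Bottom moves are symmetric.

**Lemma 3.4.** *If a state has no move, then $\mathcal C_R$ is almost surely constant.*

*Proof.* Consider the sites where $(\sigma_p,\tau_p)=(1,0)$ almost surely. Let $A\supseteq R$ be the union of their components that meet $R$. Let $p'\notin A$ be adjacent to $p\in A$.

If $p\to p'$, then $\sigma_{p'}=1$ almost surely. There is no move, so $\tau_{p'}$ is constant, and it equals $1$ because $p'\notin A$. If $p'\to p$, the same reasoning gives $\sigma_{p'}=\tau_{p'}=0$. Hence $\mathcal C_R=A$. ∎

For a state with $a\ge0$, let $\varphi_*$ be the minimum of $\varphi$ on the support of $\nu\otimes\nu'$. Define

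$$\mathrm{stop}(s)=\varphi_*\cdot\nu\big[g(\sigma)(\sigma_j-c)\big]\cdot\nu'[g'].$$

By FKG, the middle factor is at least $\nu[g]\,a\ge0$. Call $s$ *terminal* if $a=0$ or if it has no move. At a nonterminal state, each move produces a random *child* as follows.

- For a bottom move, condition on the revealed bit.
- For a top move, let $\nu^0,\nu^1$ be the two conditioned measures, with corresponding values $a_0\le a\le a_1$. If $a_0\ge0$, condition on the revealed bit.
- For a top move with $a_0<0$, let $\nu^\circ$ be the mixture of $\nu^0$ and $\nu^1$ under which $\sigma_j$ has mean $c$. Then $\nu=(a/a_1)\nu^1+(1-a/a_1)\nu^\circ$. The child is $(\nu^1,\nu')$ or $(\nu^\circ,\nu')$ with these probabilities.

In all cases the children have $a\ge0$, and their product measures average to $\nu\otimes\nu'$. Each child is terminal or has fewer free bits. We can therefore define

$$\mathrm{Val}(s)=\begin{cases}\mathrm{stop}(s)&\text{if }s\text{ is terminal},\\[2pt] \max_{\text{moves}}\mathbb E\,\mathrm{Val}(\text{child})&\text{otherwise.}\end{cases}$$

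Since $\varphi_*$ can only increase on passing to a child, induction gives $\mathrm{Val}\ge\mathrm{stop}\ge0$.

**Lemma 3.5.** *Let $(\nu,\nu')$ and $(\nu,\nu'')$ be states with $a\ge0$ and $\nu'\succeq\nu''$. Then $\mathrm{Val}(\nu,\nu'')\ge\mathrm{Val}(\nu,\nu')$.*

*Proof.* Suppose first that $(\nu,\nu')$ is terminal. By (2), each point in the support of $\nu''$ lies below a point in the support of $\nu'$. So replacing $\nu'$ by $\nu''$ cannot decrease $\varphi_*$. Also $\nu''[g']\ge\nu'[g']$. Hence

$$\mathrm{Val}(\nu,\nu'')\ge\mathrm{stop}(\nu,\nu'')\ge\mathrm{stop}(\nu,\nu').$$

Otherwise, induct on the number of free bits of $(\nu,\nu')$, and take an optimal move there. If it is a top move, it is also available at $(\nu,\nu'')$ and splits $\nu$ in the same way. The claim follows by comparing corresponding children.

If it is a bottom move at $p$, put

$$w'(i)=\mathrm{Val}\big(\nu,\nu'(\cdot\mid\tau_p=i)\big),\qquad w''(i)=\mathrm{Val}\big(\nu,\nu''(\cdot\mid\tau_p=i)\big).$$

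By induction, $w'(0)\ge w'(1)$, and $w''(i)\ge w'(i)$ whenever $w''(i)$ is defined. Therefore

$$\mathrm{Val}(\nu,\nu'')\ge\nu''[w''(\tau_p)]\ge\nu''[w'(\tau_p)]\ge\nu'[w'(\tau_p)]=\mathrm{Val}(\nu,\nu').$$

The first step uses the same move if $\tau_p$ is free under $\nu''$, and is an equality if it is not. ∎

*Proof of Proposition 3.3.* We prove that every state with $a\ge0$ satisfies

$$\Gamma_\varphi(s)\le b\cdot\mathrm{Val}(s). \tag{3}$$

This implies the proposition, since $\mathrm{Val}\ge0$. We begin with two observations.

**(i)** By FKG, $\nu'[g'(\tau)(\tau_j-c)]\le b\,\nu'[g']$. Hence

$$\Gamma_\varphi(s)\le\Gamma_{(\varphi-\varphi_*)_+}(s)+b\cdot\mathrm{stop}(s),$$

and $(\varphi-\varphi_*)_+$ is again anchored at $R$. By Lemma 3.4, (3) holds at states with no move. It also holds at a state with $a=0$, provided $\Gamma\le0$ there for every function anchored at $R$.

**(ii)** Inequality (3) holds at a nonterminal state if it holds at the children of an optimal move. Indeed, $\Gamma_\varphi$ and $\mathrm{Val}$ are the averages of their values at these children. A top move leaves $b$ unchanged. After a bottom move, $b$ is an increasing function of the revealed bit, and $\mathrm{Val}$ is a decreasing one by Lemma 3.5. So $\mathbb E[b\,\mathrm{Val}]\le\mathbb E[b]\,\mathbb E[\mathrm{Val}]$.

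Now induct on the number $k$ of free bits, simultaneously for all directed graphs and all choices of $\varphi,g,g',c$. The case $k=0$ follows from (i). We treat the states with $k$ free bits in four stages.

*Stage 1: $a=b=0$.* If there is no move, use (i). Otherwise, condition on the bit revealed by any move. One of $a,b$ stays equal to zero. The other has mean zero and cannot cross the first, since $a\ge b$ in every state. Thus both conditioned states have $a=b=0$. Induction and averaging give $\Gamma_\varphi\le0$, which is (3).

*Stage 2: $a>0=b$.* Each child has fewer free bits or is covered by Stage 1. So (3) holds by (i) and (ii), and $\Gamma_\varphi\le0$.

*Stage 3: $a=0>b$.* Apply the map $(\sigma,\tau)\mapsto(1-\tau,1-\sigma)$, reverse all edge directions, and replace $c$ by $1-c$. This takes states to states and exchanges the roles of $g$ and $g'$. It preserves $\mathcal C_R$, $\Gamma_\varphi$ and $k$, and it sends $(a,b)$ to $(-b,-a)$. Stage 2 therefore gives $\Gamma_\varphi\le0$ for every $\varphi$ anchored at $R$. Then (3) follows from (i).

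*Stage 4: $a>0$.* Each child has fewer free bits, or has $a=0$ and is covered by Stage 1 or 3. Apply (i) and (ii). ∎

### 3.3 Merging Many Samples

We return to the measure $\mu$. The next statement merges many samples, each conditioned on a different amount of information, into one independent pair.

**Corollary 3.6.** *Let $W_1\subseteq\dots\subseteq W_T\subseteq\Lambda$ and $\sigma\sim\mu$. Given $\sigma$, draw $\tau^l\sim\mu(\cdot\mid\sigma_{W_l})$ independently. For anchored functions $\varphi_i$ and indices $k_i\ne l_i$,*

$$\mathbb E\prod_i\varphi_i(\tau^{k_i},\tau^{l_i})\le(\mu\otimes\mu)\Big[\prod_i\varphi_i\Big].$$

*Proof.* As a function of one sample $\tau^l$, the product is a nonnegative increasing function times a nonnegative decreasing function. Replace $\tau^l$ by two conditionally independent copies, using $\alpha^l$ in first arguments and $\beta^l$ in second arguments. By FKG this cannot decrease the expectation. Do this for each $l$ in turn.

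Put $W_0=\emptyset$. Let $Q_l$ be the expectation after all pairs $(\alpha^k,\beta^k)$ with $k>l$ are replaced by one common pair $(\alpha,\beta)$ of fresh independent draws from $\mu(\cdot\mid\sigma_{W_l})$. The left side is at most $Q_T$ and the right side is $Q_0$. It remains to show $Q_l\le Q_{l-1}$.

Given everything else, $\alpha^l$ and $\alpha$ are independent with the same FKG law. The integrand is a product of increasing functions of each. So identifying them cannot decrease the expectation. The same holds for $\beta^l$ and $\beta$.

Next, condition on $\sigma_{W_{l-1}}$ and on the samples of index less than $l$. Those samples carry no further information about $\sigma$. So $(\alpha,\beta)$ has the law in Theorem 3.2, with $\nu=\mu(\cdot\mid\sigma_{W_{l-1}})$ and $W=W_l$. The integrand has the form $\varphi(\alpha,\beta)g(\alpha)g'(\beta)$. Theorem 3.2 now gives $Q_l\le Q_{l-1}$. ∎

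## 4 Exponential Tails for Independent Samples

This is the only section that uses (A) or (B).

**Theorem 4.1.** *Under (A) or (B), there is a constant $\kappa>0$ such that for every $o\in V$ and $m>0$,*

$$(\mu\otimes\mu)\big(|\mathcal C_o|\ge m\big)\le e^{-\kappa m}. \tag{4}$$

**Lemma 4.2.** *Under (A), conditioning a set $A$ of spins to be $+1$ raises $\mathbb E\sum_wX_w$ by an amount in $[0,|A|/h]$.*

*Proof.* Let $m_v(t)$ be the mean of $X_v$ under the fields $h_w-h+t$. By Fact 2, it is concave and takes values in $[0,1]$ for $t\in[0,h]$. Hence $\sum_w\mathrm{Cov}(X_v,X_w)=m_v'(h)\le1/h$.

Conditioning on $X_v=1$ raises the mean of the sum by $m_v'(h)/(1+m_v(h))$, which lies in $[0,1/h]$. The remaining spins again satisfy (A), so we can iterate. ∎

*Proof of Theorem 4.1.* Let $\sigma,\tau$ be independent samples with spins $X,X'$. Put $\Delta=\sum_v(X_v-X'_v)$, and fix an integer $k\ge1$.

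**A large cluster shifts the mean of $\Delta$.** Reveal $(\sigma_o,\tau_o)$. Call a revealed site *open* if its value is $(1,0)$. Keep revealing sites adjacent to open sites, until none remain or $k$ sites of $V$ are open. Let $\mathcal G$ be the transcript.

Suppose $\mathcal C_o$ contains at least $k$ vertices. Then the exploration finds $k$ open vertices. Every revealed site has $\sigma_p\ge\tau_p$, because a neighbor of an open site cannot have value $(0,1)$. By Holley's inequality,

$$\mathbb E[\Delta\mid\mathcal G]\ge2k. \tag{5}$$

**Such a shift is unlikely.** Reveal the coins $\xi$ of both samples in advance. The exploration can then be carried out with at most $2(d+1)k$ adaptive queries to single spins, namely at $o$, the open vertices and their neighbors in $G$.

We construct a filtration that contains the answers and takes one step per query. We show that each increment $Y$ of the Doob martingale of $\Delta$ satisfies

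$$\mathbb E[e^{\theta Y}\mid\text{past}]\le e^{L\theta^2}\qquad(0\le\theta\le\theta_0), \tag{6}$$

for constants $L,\theta_0>0$.

Under (B), use the answers alone. By FKG and Fact 3, $|Y|\le2\chi$, which gives (6).

Under (A), we maintain the following invariant in each sample: the unknown spins form an Ising model on an induced subgraph $G'$, with all fields at least $h$. Let $\Phi(G')$ be the mean of their sum. A query to a known spin has increment zero. An answer $+1$ preserves the invariant and has $|Y|\le1/h$.

After an answer $-1$, also reveal the Edwards–Sokal component $K$ of the queried vertex in $G'$. By Fact 4, the invariant holds for $G'\setminus K$. Moreover, the probability of answering $-1$ with $|K|\ge s$ is at most $e^{-2hs}$.

Let $\partial K$ be the outer boundary of $K$ in $G'$. Let $\Psi$ be the mean of the sum over $G'\setminus K$ when $\partial K$ is set to $+1$. This number is the same in the models on $G'$ and on $G'\setminus K$. Lemma 4.2 gives

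$$0\le\Psi-\Phi(G'\setminus K)\le\frac{d|K|}h,\qquad 0\le\Psi+|K|-\Phi(G')\le\frac{(d+1)|K|}h.$$

Therefore

$$|Y|=\big|\Phi(G'\setminus K)-|K|-\Phi(G')\big|\le\Big(2+\frac{d+1}h\Big)|K|.$$

So $Y$ has conditional mean zero and a uniform exponential tail, which gives (6).

In both cases the martingale starts at zero, and its final information contains $\mathcal G$. By (6) and Jensen's inequality,

$$\mathbb E\exp\big(\theta\,\mathbb E[\Delta\mid\mathcal G]\big)\le\exp\big(2(d+1)kL\theta^2\big).$$

For a small enough constant $\theta$, Markov's inequality shows that (5) has probability at most $e^{-\theta k}$. Finally, if $|\mathcal C_o|\ge m$, then $\mathcal C_o$ contains at least $m/(d+1)$ vertices. Take $\kappa=\theta/(d+1)$. ∎

## 5 Low-Degree Approximation of Conditional Means

For $o\in V$ and $S\subseteq V$, let $f_S=\Pr[X_o=1\mid X_S]$.

**Theorem 5.1.** *Suppose a ferromagnetic model of maximum degree $d$ satisfies (4). There is $C=C(d,\kappa)$ with the following property. For all $o$, $S$ and $\delta\in(0,1/3]$, there is a polynomial $P$ in $X_S$ of degree at most $D=\log^C(1/\delta)$ such that*

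$$\mathbb E|f_S-P|\le\delta\qquad\text{and}\qquad\max_{\{\pm1\}^S}|P|\le e^D.$$

Set $M=\lceil\log(1/\delta)\rceil$ and $r=\lceil C_1\log 2M\rceil$, where $C_1$ is a large constant. Fix an observation $x\in\{0,1\}^S$. For $W\subseteq S$, write $\nu_W=\mu(\cdot\mid\sigma_W=x_W)$. Thus $f_S=\nu_S[\sigma_o]$.

### 5.1 An Expansion in Escaping Clusters

Let $F:\Omega\to[0,1]$ depend only on the sites in a set $B$, and let $W\subseteq S$. A *family for $(B,W)$* is a nonempty collection $I$ of disjoint connected sets of sites, each meeting both $B$ and $S\setminus W$. Let $\mathbf 1_I(\sigma,\tau)$ indicate that every member of $I$ is a cluster of $(\sigma,\tau)$. Define

$$F_{I,+}(\sigma)=\mathbb E_{\tau\sim\nu_W}\big[F(\sigma)\mathbf 1_I(\sigma,\tau)\big],\qquad F_{I,-}(\sigma)=\mathbb E_{\tau\sim\nu_W}\big[F(\tau)\mathbf 1_I(\sigma,\tau)\big]. \tag{7}$$

Both functions take values in $[0,1]$ and depend on $\sigma$ only through $B\cup N_1(\bigcup I)$.

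**Lemma 5.2.** *We have*

$$\nu_S[F]=\nu_W[F]+\sum_{|I|\le M}(-1)^{|I|+1}\big(\nu_S[F_{I,+}]-\nu_S[F_{I,-}]\big)+\mathrm{err},$$

*where $|\mathrm{err}|\le\sum_{|I|=M+1}\big(\nu_S[F_{I,+}]+\nu_S[F_{I,-}]\big)$.*

*Proof.* Draw $\sigma\sim\nu_S$ and $\tau\sim\nu_W$ independently. No cluster meets $W$. Let $k$ be the number of clusters that meet both $B$ and $S$.

On the event $k=0$, swap all clusters that meet $B$. This is a measure-preserving involution of the event, and it exchanges $F(\sigma)$ with $F(\tau)$. Hence

$$\nu_S[F]-\nu_W[F]=\mathbb E\big[(F(\sigma)-F(\tau))\mathbf 1_{k\ge1}\big].$$

By the Bonferroni inequalities, $\mathbf 1_{k\ge1}$ differs from $\sum_{i=1}^M(-1)^{i+1}\binom ki$ by at most $\binom k{M+1}$. Since $\binom ki=\sum_{|I|=i}\mathbf 1_I$, the lemma follows. ∎

We now apply the lemma repeatedly. A *history* is a sequence $\pi=(I_1,\varepsilon_1,\dots,I_t,\varepsilon_t)$ of families and signs. It carries a function $F_\pi$, a support $B_\pi$, a set of *centers* $Z_\pi$, and a *window*

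$$W_\pi=S\cap N_{3r}(Z_\pi).$$

The empty history has $F(\sigma)=\sigma_o$ and $B=Z=\{o\}$. To extend $\pi$, choose a family $I$ for $(B_\pi,W_\pi)$ and a sign $\varepsilon$, and update as follows.

1. Replace $F_\pi$ by $(F_\pi)_{I,\varepsilon}$, using the window $W_\pi$ in (7).
2. Add $N_1(\bigcup I)$ to the support.
3. Scan the sites of $\bigcup I$ in a fixed order. Make a site a center if its distance from all current centers exceeds $r$.

By construction, the centers are at pairwise distance greater than $r$. Every set in $\pi$ lies in $N_r(Z_\pi)$, so $B_\pi\subseteq N_{r+1}(Z_\pi)$. The windows increase along a history. Hence $F_\pi$ depends on the parameter $x$ only through $x_{W_\pi}$. The family $I_1$ consists of one set, which contains $o$, and each later set is within distance $1$ of a set in an earlier family.

Let $q(\pi)=\sum_l|I_l|$. Call $\pi$ *small* if $q(\pi)\le M$ and $|Z_\pi|\le M$. Call it *critical* if it is not small, but extends a small history by one family of at most $M+1$ sets. Expanding every small history by Lemma 5.2 gives

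$$|f_S-P|\le\sum_{\pi\text{ critical}}\nu_S[F_\pi],\qquad\text{where}\quad P=\sum_{\pi\text{ small}}\pm\,\nu_{W_\pi}[F_\pi]. \tag{8}$$

The signs do not depend on $x$.

Each term of $P$ is bounded by $1$ and depends on at most $Md^{3r+1}$ coordinates of $x$. This bounds the degree of $P$.

The sets in a nonempty small history have a connected union that contains $o$ and has at most $D_0=Md^{r+1}$ sites. There are $e^{O(D_0)}$ possible unions. The history is then specified by at most $M$ subsets of the union, together with their grouping into families and the signs. So there are $e^{O(D_0^2)}$ terms.

Since $d^r=(2M)^{O(1)}$, both the degree and $\log\max|P|$ are at most $\log^C(1/\delta)$ for a suitable $C$.

### 5.2 Bounding the Error

By (8), the next lemma completes the proof of Theorem 5.1.

**Lemma 5.3.** *If $C_1$ is large enough and $x$ is distributed as $\sigma_S$ under $\mu$, then*

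$$\sum_{\pi\text{ critical}}\mathbb E_x\,\nu_S[F_\pi]\le e^{-M}.$$

*Proof.* **Step 1: Each term is at most a probability.** Let $\pi$ be critical of length $t$. Then $t\le M+1$ and $q=q(\pi)\le2M+1$. Let $Z_l$ be its set of centers after $l$ steps. Put $W_l=S\cap N_{3r}(Z_{l-1})$ for $1\le l\le t$, and $W_{t+1}=S$.

Given $x$, draw $\tau^l\sim\nu_{W_l}$ independently. Let $l^*$ be the least index greater than $l$ whose sign is $-$, or $t+1$ if there is none. Unwinding (7) gives

$$\mathbb E_x\,\nu_S[F_\pi]\le\Pr\big[\text{for each }l\le t,\text{ every set in }I_l\text{ is a cluster of }(\tau^l,\tau^{l^*})\big]. \tag{9}$$

Say that the sets in $I_l$ have *level* $l$. Split the event in (9) according to the *orientation* of each set, meaning which of its two samples equals $1$ on it.

**Step 2: Group histories by short sketches.** List the sets as $A_1,\dots,A_q$ in order of level. The *sketch* of an oriented history records the following data, with all choices made by a fixed rule.

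- The numbers $t$ and $q$, the signs, and the level and orientation of each $A_i$.
- The site $y_1=o\in A_1$.
- For each $i\ge2$, an index $i'$ of lower level, and sites $y_i\in A_i$ and $y_i'\in A_{i'}$ at distance at most $1$.
- The first $\min(|Z_\pi|,M+1)$ centers, each with the index of the set it came from. We regard $o$ as coming from $A_1$.

Each recorded site is thus assigned to a set that contains it. At most $8M$ sites are recorded. The other data take at most $(2M)^{C_0M}$ values, for an absolute constant $C_0$.

Since $|Z_{t-1}|\le M$, the sketch determines $Z_0,\dots,Z_{t-1}$. It therefore determines the joint law of $\tau^1,\dots,\tau^{t+1}$. Distinct oriented histories with the same sketch give disjoint events, because $A_i$ must be the cluster of $y_i$ in a specified pair of samples. So their total contribution is the probability of the union of these events.

**Step 3: The union lies in an intersection of anchored events.** Define regions

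$$U_l=N_r(Z_l)\setminus N_r(Z_{l-1})\quad(l<t),\qquad U_t=\Lambda\setminus N_r(Z_{t-1}).$$

They are disjoint and are determined by the sketch.

A set $A$ of level $l$ is connected. It contains a site within distance $r+1$ of $Z_{l-1}$ and a site at distance greater than $3r$ from $Z_{l-1}$. It also lies in $N_r(Z_l)$. Hence $|A\cap U_l|\ge2r$.

Fix a level $l$ and an orientation. Suppose $q'$ sets have this level and orientation, and let $R$ consist of the recorded sites assigned to them. Order the pair $\tau^l,\tau^{l^*}$ so that the first sample equals $1$ on these sets. Then this ordered pair satisfies two conditions:

- For each of the $q'$ sets, its assigned sites lie in one component of $\mathcal C_R$.
- We have $|\mathcal C_R\cap U_l|\ge2rq'$.

The indicator of these conditions is anchored at $R$ and is determined by the sketch.

**Step 4: Merge the samples.** By Corollary 3.6, the contribution of a sketch is at most the probability that one pair $(\alpha,\beta)\sim\mu\otimes\mu$ satisfies the conditions of Step 3 for all levels and orientations.

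Suppose that it does, and write $\mathcal C=\mathcal C_o(\alpha,\beta)$. The sites assigned to any one set are connected in $\{p:\alpha_p>\beta_p\}$. Each $y_i$ is equal or adjacent to $y_i'$. By induction on $i$, every recorded site lies in $\mathcal C$.

We claim that $|\mathcal C|\ge rM/2$. Since the history is not small, there are two cases.

- Suppose $q>M$. The more frequent orientation at level $l$ gives $|\mathcal C\cap U_l|\ge r|I_l|$. The regions are disjoint, so $|\mathcal C|\ge rq$.
- Suppose $M+1$ centers were recorded. Their balls of radius $\lfloor r/2\rfloor$ are disjoint. The connected set $\mathcal C$ has at least $r/2$ sites in each ball.

**Step 5: Sum over sketches.** For fixed $(\alpha,\beta)$, the recorded sites can be chosen in at most $|\mathcal C|^{8M}$ ways. Therefore, by (4),

$$\sum_{\pi\text{ critical}}\mathbb E_x\,\nu_S[F_\pi]\le(2M)^{C_0M}\sum_{m\ge rM/2}m^{8M}e^{-\kappa m}\le(2M)^{C_0M}\Big(\frac{16M}\kappa\Big)^{8M}\frac{e^{-\kappa rM/4}}{1-e^{-\kappa/2}}.$$

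The last step uses $m^{8M}e^{-\kappa m/2}\le(16M/\kappa)^{8M}$. Since $r\ge C_1\log 2M$, the right side is at most $e^{-M}$ when $C_1$ is large enough in terms of $\kappa$. ∎

## 6 The Learning Algorithm

We assume (A) or (B), although the proofs use only (4).

### 6.1 Finding the Relevant Nodes

Fix $o$, and let $K_j=\mathrm{Cov}(\sigma_o,\sigma_j)$ for $j\in V$.

**Lemma 6.1.** *There are constants $C_2,c_2>0$ such that for all $\gamma\in(0,1]$,*

$$\sum_{j:K_j\le\gamma}K_j\le C_2\gamma^{c_2}.$$

*Moreover, for $S'\subseteq S$ we have $\mathbb E|f_S-f_{S'}|\le2\sum_{j\in S\setminus S'}K_j$.*

*Proof.* For independent samples, $K_j=\frac12\mathbb E[(\sigma_o-\tau_o)(\sigma_j-\tau_j)]$. Swapping the cluster of $o$ cancels the terms in which $o$ and $j$ lie in different clusters. Hence $K_j=\Pr[j\in\mathcal C_o]$.

Splitting the sum at distance $\rho$ from $o$ bounds it by

$$\gamma d^{\rho+1}+\mathbb E\big[|\mathcal C_o|\,\mathbf 1_{|\mathcal C_o|>\rho}\big].$$

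Take $\rho=\lfloor\frac12\log_d(1/\gamma)\rfloor$ and use (4). This proves the first claim.

For the second, add the nodes of $S\setminus S'$ one at a time. For $j\notin T$, the identity

$$f_{T\cup\{j\}}-f_T=\frac{\mathrm{Cov}(\sigma_o,\sigma_j\mid\sigma_T)}{\mathrm{Var}(\sigma_j\mid\sigma_T)}\big(\sigma_j-\mathbb E[\sigma_j\mid\sigma_T]\big)$$

and FKG give $\mathbb E|f_{T\cup\{j\}}-f_T|=2\,\mathbb E\,\mathrm{Cov}(\sigma_o,\sigma_j\mid\sigma_T)$. The conditional means of $\sigma_o$ and $\sigma_j$ both increase with $\sigma_T$. By FKG and the law of total covariance, the last expression is at most $2K_j$. ∎

### 6.2 Regression

Let $\mathrm{clip}(z)$ be the point of $[0,1]$ nearest to $z$. We use the associated convex matching loss [AHW95],

$$\ell(z,y)=\int_0^z\big(\mathrm{clip}(w)-y\big)\,dw.$$

Given $\delta$, choose $\gamma=\delta^{O(1)}$ with $2C_2\gamma^{c_2}\le\delta/2$. Let $D$ be the degree bound of Theorem 5.1 at error $\delta^2/16$.

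**Algorithm** $\mathrm{Predict}(o,S,\delta)$.

1. Estimate $K_j$ to within $\gamma/4$ for every $j\in S$. Let $S'$ consist of the nodes whose estimate is at least $3\gamma/4$.
2. Consider the multilinear polynomials in $X_{S'}$ of degree at most $D$ whose coefficient vector has Euclidean norm at most $e^D$. Using fresh samples, find one, $\widehat P$, that minimizes $\mathcal L(P)=\mathbb E\,\ell(P(X_{S'}),\sigma_o)$ over this class to within $\delta^2/16$.
3. Output $\widehat f=\mathrm{clip}(\widehat P)$.

**Theorem 6.2.** *Assume (A) or (B). Let $\delta,\zeta\in(0,1/3]$, let $o$ be an observed node, and let $S$ be a set of at most $n$ observed nodes. With probability at least $1-\zeta$, the algorithm outputs $\widehat f$ with $\mathbb E|\widehat f-f_S|\le\delta$. For a constant $C$, it uses $\exp(\log^C(1/\delta))\log(n/\zeta)$ samples, and its running time is at most $n$ times this bound.*

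*Proof.* By Hoeffding's inequality, Step 1 needs $O(\gamma^{-2}\log(n/\zeta))$ samples. Every retained node has $K_j\ge\gamma/2$, and every discarded node has $K_j\le\gamma$. Lemma 6.1 gives $|S'|\le2C_2/\gamma$ and $\mathbb E|f_S-f_{S'}|\le\delta/2$.

Step 2 is a convex problem on a ball of radius $e^D$, in dimension $N\le(|S'|+1)^D$. Its stochastic gradients have norm at most $\sqrt N$. Averaged projected stochastic gradient descent therefore reaches the required accuracy with probability $1-\zeta/2$ in $O(e^{2D}N\delta^{-4}\log(1/\zeta))$ steps [NJLS09].

For any $P$,

$$\mathcal L(P)-\mathcal L(f_{S'})=\mathbb E\int_{f_{S'}}^{P}\big(\mathrm{clip}(w)-f_{S'}\big)\,dw.$$

This lies between $\frac12\mathbb E(\mathrm{clip}(P)-f_{S'})^2$ and $\mathbb E|P-f_{S'}|$.

Apply Theorem 5.1 to $S'$. By Parseval's identity on the uniform cube, its polynomial is feasible in Step 2. Hence $\frac12\mathbb E(\widehat f-f_{S'})^2\le\delta^2/8$. Cauchy–Schwarz gives $\mathbb E|\widehat f-f_{S'}|\le\delta/2$, and the triangle inequality completes the proof. ∎

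At constant accuracy, we thus learn predictors for all $n$ observed nodes from $O(\log n)$ samples in time $O(n^2\log n)$.

### 6.3 Learning the Distribution

**Theorem 6.3.** *Consider a ferromagnetic Ising model of maximum degree $d$ that satisfies (A) or (B). Let any $n$ of its nodes be observed, and let $\epsilon,\zeta\in(0,1/3]$. There is an algorithm whose time and sample complexity are at most*

$$\exp\big(\log^C(n/\epsilon)\big)\log(1/\zeta),$$

*and which, with probability at least $1-\zeta$, outputs a distribution within total variation distance $\epsilon$ of the law of the observed spins. The output can be sampled and evaluated in time $\exp(\log^C(n/\epsilon))$. The constant $C$ depends only on $(d,h)$ under (A), and only on $(d,\chi)$ under (B).*

*Proof.* Order the observed nodes as $1,\dots,n$. For each $i$, run $\mathrm{Predict}(i,\{1,\dots,i-1\},\epsilon/n)$ with failure probability $\zeta/n$, and call the result $\widehat f_i$. Output the distribution that sets the spins in order, taking $X_i=1$ with probability $\widehat f_i(X_1,\dots,X_{i-1})$. Sampling from it and evaluating it each require $n$ polynomial evaluations.

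Couple this process with the true one, coordinate by coordinate. The probability that they first differ at $i$ is at most

$$\mathbb E\big|\widehat f_i-\Pr[X_i=1\mid X_1,\dots,X_{i-1}]\big|\le\epsilon/n,$$

where the expectation is under the true law. Summing over $i$ proves the theorem. ∎
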